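\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\lc}[1]{\mathit{left}(#1)}
\newcommand{\rc}[1]{\mathit{right}(#1)}
\newcommand{\auc}[1]{\mathit{auc}(#1)}
\newcommand{\troot}{\mathit{root}}

\title{Maintaining AUC and $H$-measure without hull trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that runs on a stream has to be evaluated again whenever a
labelled point arrives or expires. Tatti showed that such an update can be
handled in $\bigO{\log n}$ time for AUC, and in $\bigO{\log^2 n}$ time for the
$H$-measure with empirical class priors. For arbitrary priors he obtained an
$\epsilon$-approximation in $\bigO{(\log n + \epsilon^{-1})\log n}$ time.

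We give a simpler proof of all three worst-case bounds. The only result that we
use without proof is the rebalancing of weight-balanced trees. For the
$H$-measure we work with the minimum loss rather than with the convex hull of
the ROC curve. This loss is a minimum of lines whose slopes are consecutive
integers. As a consequence, one tree with a constant number of values per node
is enough, a two-case search repairs a node, and the approximation is a linear
interpolation between stored points.

\medskip\noindent\textbf{Keywords:} AUC, $H$-measure, cost curve, online algorithm
\end{abstract}

\section{Introduction}

The quality of a deployed classifier drifts with its input, so it is common to
track a performance measure over the $n$ most recent data points. Two measures
that need no fixed decision threshold are the area under the ROC curve (AUC)
and the $H$-measure of Hand~\cite{hand}. Both depend on the order of all the
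scores, and a full pass over the data after every change is too slow for a fast
stream.

Tatti~\cite{tatti} proved that polylogarithmic time per change is enough. His
result, stated below as Theorem~\ref{thm:main}, covers AUC, the exact
$H$-measure when the class priors come from the data, and an approximate
$H$-measure when they do not. The first part is easy, and the work lies in the
other two. For the exact measure he adapts a dynamic convex hull structure, in
which partial hulls are kept in secondary trees that are split, joined, and
restored. For the approximation he bounds the two ROC coordinates separately.
Reaching the stated running time then takes a further two-level tree, together
with a mirrored copy of it.

Our proof needs none of these structures. The $H$-measure is defined through an
integral of the minimum loss, and we maintain that function directly. Cutting
the sorted data after the $k$th point gives a loss that is, after a change of
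variable, a line with slope $n_1 - k$. Here $n_1$ is the size of the first
class. We use this fact twice.

First, store the data in a search tree. After adding a suitable line, the best
loss in a left subtree is increasing and the best loss in the right subtree is
decreasing. We can find where they cross using monotonicity alone. The crossing
points let us integrate the loss along one path of the tree, which gives the
exact measure.

Secondly, if a subtree is small compared to its distance from position $n_1$,
then its slopes agree up to a factor of $1 + \epsilon$, and we can replace its
part of the loss with a chord. Only $\bigO{1 + \epsilon^{-1}}$ subtrees on each
size scale fail this test, which gives the approximation.

\textbf{Structure:}
Section~\ref{sec:prel} defines the measures and states the theorem, and
Section~\ref{sec:related} explains what we owe to earlier work. The three parts
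of the theorem are proved in Sections~\ref{sec:auc}--\ref{sec:approx}.
Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prel}

The data is a multiset $Z$ of $n$ points $(s, \ell)$, with a real score $s$ and
a label $\ell \in \{1, 2\}$. Scores may be tied. Let $n_j$ be the number of
points with label $j$. The measures are defined, and will be reported, when
$n_1, n_2 > 0$.

Consider all pairs of points $(s, 1), (s', 2) \in Z$. Let $U$ be the number of
pairs with $s < s'$ plus half the number of pairs with $s = s'$. Then
$\auc{Z} = U / (n_1 n_2)$.

For the $H$-measure we are given priors $\pi_1, \pi_2 > 0$ with
$\pi_1 + \pi_2 = 1$, and a probability density $u$ on $[0, 1]$. Write
$w_j = \pi_j / n_j$. The minimum loss at cost ratio $c \in [0, 1]$ is
\[
  Q(c) = \min_{\sigma \in \mathbb{R}} \Bigl(
    c w_1 \, \bigl|\{(s, 1) \in Z : s > \sigma\}\bigr|
    + (1 - c) w_2 \, \bigl|\{(s, 2) \in Z : s \le \sigma\}\bigr| \Bigr),
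\]
and the measure is $H = 1 - L / L_{\max}$, where
\[
  L = \int_0^1 Q(c) u(c)\,dc
  \quad\text{and}\quad
  L_{\max} = \int_0^1 \min\bigl(c\pi_1, (1 - c)\pi_2\bigr) u(c)\,dc.
\]
The convex hull formulas in~\cite{hand,tatti} evaluate this same $L$, since a
linear function has the same minimum over a finite set and over its hull.

We use the model of~\cite{tatti}. Arithmetic and comparisons take constant
time, and so does integrating $u(c)$ or $c\,u(c)$ over an interval. For the
usual beta density these integrals are incomplete beta functions. By a
\emph{line} we mean an affine function of one variable. Thus we can integrate a
line against $u$ in constant time. In particular, $L_{\max}$ takes constant
time, by splitting the integral at $c = \pi_2$.

\begin{theorem}[Tatti~\cite{tatti}]\label{thm:main}
Under additions and deletions of data points, one can maintain
\begin{enumerate}
\item[(i)] $\auc{Z}$ in $\bigO{\log n}$ time per update,
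\item[(ii)] $H$ in $\bigO{\log^2 n}$ time per update, if $\pi_j = n_j / n$,
\item[(iii)] a value $H'$ with $|H - H'| \le \epsilon(1 - H)$ in
$\bigO{(\log n + \epsilon^{-1})\log n}$ time per update, for any priors and any
$\epsilon > 0$.
\end{enumerate}
\end{theorem}

Our algorithms are deterministic and use $\bigO{n}$ space. The bounds hold in
the worst case, with constants that do not depend on $u$, $\pi_j$, or
$\epsilon$.

\textbf{Weight-balanced trees.}
We keep sorted sequences in the leaves of binary search trees, and write $m_v$
for the number of leaves under a node $v$. We use the following standard
fact~\cite{nr,bm}. Under insertions and deletions of leaves, one can maintain
\begin{equation}\label{eq:balance}
  m_p \le \tfrac34 m_v \quad\text{for every node $v$ and child $p$ of $v$}
\end{equation}
in $\bigO{\log n}$ worst-case time, by single and double rotations along the
search path. The height is then $\bigO{\log n}$, and an update changes the
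subtrees of only $\bigO{\log n}$ nodes.

Every value that we store in a node will depend only on the subtree of that
node. So after rebalancing it is enough to \emph{repair} these $\bigO{\log n}$
nodes, that is, to recompute their values, children before parents.

\section{Related work}\label{sec:related}

Before Theorem~\ref{thm:main}, AUC in a sliding window was maintained exactly
in linear time by Brzezinski and Stefanowski~\cite{bs}, and approximately by
Tatti~\cite{tatti18}. We know of no proof of parts (ii) and (iii) other than
the original one. The recurrence that we use for part (i) is the textbook one
for counting inversions.

Viewing the minimum loss as a lower envelope of lines, dual to the ROC hull, is
the idea behind the cost curves of Drummond and Holte~\cite{dh}; see Flach et
al.~\cite{flach} for the link to the $H$-measure. Using the rank as one
coordinate is familiar from isotonic regression, which Fawcett and
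Niculescu-Mizil~\cite{fn} related to the ROC hull.

Repairing one crossing point per node is the dual form of the bridge method of
Overmars and van Leeuwen~\cite{ovl}, on which Tatti builds. The closest
simplification is by G{\ae}de et al.~\cite{gaede}. They store only the bridges,
allow rank-based coordinates, and reduce the eleven cases of the bridge search
to three, with two subcases in the last one and a separate lemma for leaves.
They do not consider integrating or approximating the envelope. Shen
Xin~\cite{xin} maintains envelopes under additions of lines to ranges, and finds
bridges by comparing heights on a separating vertical line. Our test is dual to
this comparison, which goes back to the hardest case in~\cite{ovl}. We use it
as the only test and justify it by monotonicity, in the manner of the
prune-and-search for two monotone functions described by Kirkpatrick and
Snoeyink~\cite{ks}. We claim no novelty for the $\bigO{\log^2 n}$ bound on
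maintaining an envelope.

Geometrically growing groups are a classic way to approximate a monotone
function; see Birg\'e~\cite{birge}. Using a weight-balanced tree, and comparing
the size of a subtree with $\epsilon$ times its position, are ideas from
Tatti's analysis~\cite{tatti}. He measures the position from an end of the ROC
curve, once for each label. We measure it from rank $n_1$, and this is what
lets one tree and one estimate handle both labels.

\section{Maintaining AUC}\label{sec:auc}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Use a tree with one leaf for each distinct score. A node $v$ stores the label
counts $(d_{v1}, d_{v2})$ and the statistic $U_v$ of the points under it. For a
leaf, $U_v = d_{v1} d_{v2} / 2$. If $v$ has a left child $p$ and a right child
$q$, then the counts add up, and
\[
  U_v = U_p + U_q + d_{p1} d_{q2},
\]
because every score under $p$ is smaller than every score under $q$. Hence a
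repair takes constant time, and the root holds $U$.
\end{proof}

\section{Maintaining $H$-measure}\label{sec:exact}

We first write the loss as a minimum of lines, then store this minimum in a
tree, and finally integrate it.

\subsection{Loss as a minimum of lines}

Sort the points as $z_1, \ldots, z_n$ by score, placing label 2 before label 1
among equal scores. For $0 \le k \le n$, let $x_k$ count the points of label 1
in $z_{k + 1}, \ldots, z_n$, and let $y_k$ count the points of label 2 in
$z_1, \ldots, z_k$. Define
\[
  g_k(t) = t x_k + (1 - t) y_k
  \quad\text{and}\quad
  F = \min(g_0, \ldots, g_n).
\]
The slope of $g_k$ is $x_k - y_k = n_1 - k$. The function $F$ is concave, it is
non-negative on $[0, 1]$, and $F(0) = F(1) = 0$ since $y_0 = x_n = 0$.

\begin{proposition}\label{prop:loss}
Let $W(c) = c w_1 + (1 - c) w_2$ and $\tau(c) = c w_1 / W(c)$. Then
$Q(c) = W(c) F(\tau(c))$. In particular, $Q = F / n$ if $\pi_j = n_j / n$.
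\end{proposition}

\begin{proof}
We have $W(c) g_k(\tau(c)) = c w_1 x_k + (1 - c) w_2 y_k$. By definition,
$Q(c)$ is the minimum of this value over those $k$ that do not split a group of
equal scores. As $k$ passes through a group, the value is first non-decreasing
(label 2) and then non-increasing (label 1). So it is smallest at an end of the
group, and allowing all $k$ does not change the minimum.
\end{proof}

\subsection{Maintaining the minimum}

Add a permanent dummy point $z_0 = (-\infty, 1)$, which is not counted in $n$
or $n_1$, and store $z_0, \ldots, z_n$ in the leaves of a tree. Let
$e_k(t) = -t$ if $z_k$ has label 1, and $e_k(t) = 1 - t$ otherwise. With
$g_{-1}(t) = (n_1 + 1)t$, we have $g_k = g_{k - 1} + e_k$ for all $k \ge 0$.
For a node $v$ with leaves $z_i, \ldots, z_j$, define functions on $\mathbb{R}$
by
\[
  S_v = e_i + \cdots + e_j
  \quad\text{and}\quad
  f_v = \min_{i \le k \le j} (e_i + \cdots + e_k).
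\]
Both depend only on the labels under $v$, and $F = g_{-1} + f_{\troot}$.

A \emph{curve} is a function $A = \lambda + f_v$, represented by a line
$\lambda$ and a node $v$. If $v$ is a leaf, then $A$ is the line
$\lambda + S_v$, and we call $A$ a leaf as well. If $v$ has a left child $p$
and a right child $q$, then $A$ is the minimum of its two \emph{halves}
\[
  \lc{A} = \lambda + f_p
  \quad\text{and}\quad
  \rc{A} = (\lambda + S_p) + f_q.
\]
Each $e_k$ has slope $-1$, so all slopes of $\lc{A} - \rc{A}$ are at least $1$.
This difference therefore has a unique zero $t_v$, which does not depend on
$\lambda$, and
\begin{equation}\label{eq:halves}
  A(t) =
  \begin{cases}
    \lc{A}(t) & \text{if } t \le t_v, \\
    \rc{A}(t) & \text{if } t \ge t_v.
  \end{cases}
\end{equation}
We call $t_v$ the \emph{knot} of $A$.

Every node stores $m_v$ and $S_v$, which are sums over its children. An inner
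node also stores $t_v$ and $h_v = f_v(t_v)$. Given a non-leaf curve, we thus
obtain its halves, its knot, and its value at the knot in constant time.
Algorithm~\ref{alg:cross} repairs $t_v$ and $h_v$.

\begin{algorithm}[ht]
\caption{$\textsc{Cross}(v)$, for a node $v$ with left child $p$ and right child $q$}
\label{alg:cross}
$\mu \leftarrow$ the line $t \mapsto (m_p + 1/2)\,t$\;
$A \leftarrow \mu + f_p$; \ $B \leftarrow (\mu + S_p) + f_q$\;
\While{$A$ or $B$ is not a leaf}{
  $a, b \leftarrow$ the knots of $A$ and $B$, where a leaf borrows the knot of the other curve\;
  \eIf{$A(a) \le B(b)$}{
    replace a non-leaf curve with knot $\min(a, b)$ by its right half\;
  }{
    replace a non-leaf curve with knot $\max(a, b)$ by its left half\;
  }
}
$t \leftarrow$ the point where the lines $A$ and $B$ meet\;
\Return $t$ and $A(t) - \mu(t)$\;
\end{algorithm}

\begin{proposition}\label{prop:cross}
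If the values stored below $v$ are correct, then $\textsc{Cross}(v)$ returns
$t_v$ and $h_v$ in $\bigO{\log n}$ time.
\end{proposition}

\begin{proof}
Initially, $A$ is a minimum of lines with slopes at least $1/2$, and $B$ is a
minimum of lines with slopes at most $-1/2$. Passing to a half only discards
lines. Hence $A$ is always strictly increasing and $B$ is always strictly
decreasing.

We claim that $A(t_v) = B(t_v) = \mu(t_v) + h_v$ throughout. This holds at the
start. If $A(a) \le B(b)$, then $t = \min(a, b)$ satisfies
\[
  A(t) \le A(a) \le B(b) \le B(t),
\]
so $t \le t_v$. By Eq.~\ref{eq:halves}, a curve with knot $t$ agrees with its
right half at $t_v$. Otherwise $t = \max(a, b)$ satisfies
\[
  A(t) \ge A(a) > B(b) \ge B(t),
\]
so $t > t_v$, and a curve with knot $t$ agrees with its left half at $t_v$.
This proves the claim, and so the output is correct. Each round takes constant
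time and moves one of the two curves down by one level.
\end{proof}

\subsection{Maintaining the integral}

Extend $u$ by zero outside $[0, 1]$, and write
$I(f, t) = \int_{-\infty}^t f(c) u(c)\,dc$. In an inner node $v$, with left
child $p$ and right child $q$, we store one more number,
\begin{equation}\label{eq:kappa}
  \kappa_v = I(f_p, t_v) - I(S_p, t_v) - I(f_q, t_v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Integrating Eq.~\ref{eq:halves} with $\lambda = 0$ gives
\[
  I(f_v, t) =
  \begin{cases}
    I(f_p, t) & \text{if } t \le t_v, \\
    \kappa_v + I(S_p, t) + I(f_q, t) & \text{if } t > t_v.
  \end{cases}
\]
Here $S_p$ is a line, and so is $f_v$ when $v$ is a leaf. Thus we can evaluate
$I(f_v, t)$ in $\bigO{\log n}$ time by following one path down from $v$.

To repair $v$, run \textsc{Cross} and then compute $\kappa_v$ from
Eq.~\ref{eq:kappa}, using one such evaluation in each child. A repair takes
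$\bigO{\log n}$ time, so an update takes $\bigO{\log^2 n}$ time. By
Proposition~\ref{prop:loss}, one last evaluation yields
$L = \bigl(I(g_{-1}, 1) + I(f_{\troot}, 1)\bigr) / n$.
\end{proof}

\section{Approximating $H$-measure}\label{sec:approx}

With general priors the map $\tau$ may change at every update, so the stored
integrals no longer help. The rest of the tree does not depend on the priors.
We use it to extract an approximation of $F$ with few linear pieces, which we
then integrate from scratch.

For a node $v$ with leaves $z_i, \ldots, z_j$, let
$\delta_v = \min_{i \le k \le j} |n_1 - k|$. We say that $v$ is \emph{flat} if
\[
  j - i \le \epsilon \delta_v.
\]
Every leaf is flat. When descending from the root, we get $i$ and $j$ from the
subtree sizes, so the test takes constant time.

Algorithm~\ref{alg:sample} traverses the tree and stops at flat nodes. We call
it with the curve $F = g_{-1} + f_{\troot}$ and the interval $[0, 1]$. Let $G$
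be the piecewise linear function through $(0, 0)$, the reported points, and
$(1, 0)$.

\begin{algorithm}[ht]
\caption{$\textsc{Sample}(A, a, b)$, reports points of the curve $A$ from left to right}
\label{alg:sample}
\If{$a < b$ and the node of $A$ is not flat}{
  $t \leftarrow$ the knot of $A$\;
  $\textsc{Sample}(\lc{A}, a, \min(b, t))$\;
  \lIf{$a < t < b$}{report $(t, A(t))$}
  $\textsc{Sample}(\rc{A}, \max(a, t), b)$\;
}
\end{algorithm}

\begin{proposition}\label{prop:error}
$G \le F \le (1 + \epsilon) G$ on $[0, 1]$.
\end{proposition}

\begin{proof}
Consider a call with $a < b$ at a node $v$ with leaves $z_i, \ldots, z_j$. By
induction from the root, $A = g_{i - 1} + f_v = \min(g_i, \ldots, g_j)$, and
Eq.~\ref{eq:halves} gives $A = F$ on $[a, b]$. Hence the reported points lie on
the graph of $F$, and $G \le F$ by concavity.

If $v$ is not flat, the call either passes $[a, b]$ to one child or splits it
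at a reported point. So each piece of $G$ is the chord of $F$ over the interval
$[a, b]$ of a call at a flat node $v$. On this interval the slopes of $F$ are
among the consecutive integers $n_1 - j, \ldots, n_1 - i$. By flatness, they all
lie in $[\delta_v, (1 + \epsilon)\delta_v]$, or they all lie in
$[-(1 + \epsilon)\delta_v, -\delta_v]$. The slope of the chord is an average of
the slopes of $F$, so it lies in the same range. In the first case, since
$F(a) \ge 0$, every $t \in [a, b]$ satisfies
\[
  F(t) \le F(a) + (1 + \epsilon)\delta_v (t - a)
       \le (1 + \epsilon)\bigl(F(a) + \delta_v (t - a)\bigr)
       \le (1 + \epsilon) G(t).
\]
In the second case the same inequalities hold with $F(b)$ and $b - t$ in place
of $F(a)$ and $t - a$.
\end{proof}

\begin{proposition}\label{prop:count}
$\textsc{Sample}(F, 0, 1)$ takes $\bigO{(1 + \epsilon^{-1})\log n}$ time.
\end{proposition}

\begin{proof}
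It is enough to count the nodes that are not flat. Divide them into
$\bigO{\log n}$ classes of the form $M \le m_v < \frac43 M$, where $M$ is a
power of $\frac43$. By Eq.~\ref{eq:balance}, no node is an ancestor of another
node in its class. So the nodes of a class have disjoint sets of at least $M$
leaves each.

A node that is not flat has $\delta_v < m_v / \epsilon$. Hence each of its
leaves $z_k$ satisfies
\[
  |k - n_1| < \delta_v + m_v < \tfrac43 (1 + \epsilon^{-1}) M.
\]
There are $\bigO{(1 + \epsilon^{-1}) M}$ such indices $k$, so a class has
$\bigO{1 + \epsilon^{-1}}$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Update the tree in $\bigO{\log^2 n}$ time using Proposition~\ref{prop:cross},
and compute $G$. Set
\[
  L' = \int_0^1 W(c)\, G(\tau(c))\, u(c)\,dc
  \quad\text{and}\quad
  H' = 1 - L' / L_{\max}.
\]
Propositions~\ref{prop:loss} and~\ref{prop:error} give
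$L' \le L \le (1 + \epsilon) L'$, and therefore
\[
  0 \le H' - H = (L - L') / L_{\max} \le \epsilon L / L_{\max} = \epsilon (1 - H).
\]

It remains to compute $L'$. The map $\tau$ is an increasing bijection of
$[0, 1]$, with inverse $\tau^{-1}(t) = t w_2 / (t w_2 + (1 - t) w_1)$. Write a
piece of $G$ as $t X + (1 - t) Y$ on $[a, b]$. Then $W(c) G(\tau(c))$ equals the
line $c w_1 X + (1 - c) w_2 Y$ on $[\tau^{-1}(a), \tau^{-1}(b)]$, which we
integrate in constant time. By Proposition~\ref{prop:count}, finding and
integrating all the pieces takes $\bigO{(1 + \epsilon^{-1})\log n}$ time.
Together with the update, this is $\bigO{(\log n + \epsilon^{-1})\log n}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We proved Tatti's three bounds in full, with the same error guarantee, and with
tied scores and arbitrary priors allowed. Both results on the $H$-measure come
from one search tree and from the fact that the $k$th loss line has slope
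$n_1 - k$. The order of the slopes gives the search for the knots, and their
values give the error bound and the running time of the approximation.

Our contribution is the proof. The bounds per update are unchanged, and we have
not compared the algorithms experimentally.

\end{document}
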